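\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\def\cC{{\mathcal C}} \def\cG{{\mathcal G}} \def\cH{{\mathcal H}}
\def\cM{{\mathcal M}} \def\cS{{\mathcal S}}
\def\mfC{{\mathfrak C}} \def\mfD{{\mathfrak D}}
\def\x{{\mathbf x}} \def\y{{\mathbf y}} \def\z{{\mathbf z}}
\def\h{{\mathbf h}} \def\0{{\mathbf 0}}

\title[Almost-Graphic Codes are Not Asymptotically Good]
{A Short Proof that Almost-Graphic Binary Codes are Not Asymptotically Good}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kashyap showed that no almost-graphic family of binary linear codes is
asymptotically good. We prove this with a union bound and the
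Sauer--Shelah lemma. The proof applies to every minor-closed family of
binary linear codes that omits at least one code, so it also gives the
binary case of a theorem that Nelson and van Zwam derived from the
structure theory of matroid minors. By an independent elementary
argument, we show that the $[n,k,d]$ codes in a fixed almost-graphic
family satisfy $d \leq (n/k)(2\log_2 n + O(1))$. This recovers Kashyap's
logarithmic estimate with a smaller leading coefficient and a corrected
constant term.
\end{abstract}

\maketitle

\section{Introduction}

Structure that makes a code easy to decode often limits the number of
errors it can correct. The cycle code of a graph is a classical instance.
It can be decoded optimally by matching algorithms, but at any fixed
positive rate its minimum distance is at most logarithmic in its length.
Building on the work of Seymour \cite{Sey80} and of Gr\"otschel and
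Truemper \cite{GT}, Kashyap \cite{K} introduced the almost-graphic
families, whose members are assembled from graphic codes and finitely
many others. His main new result was that these families, too, fail to be
asymptotically good. He deduced that linear-programming (LP) decoding of
good codes cannot be free of pseudocodewords.

We know of two earlier proofs. Kashyap treats graphic codes by the Moore
bound for irregular graphs \cite{AHL}, and then carries the estimate
through a code decomposition by induction, accounting for the rate lost
at each kind of sum. Nelson and van Zwam \cite{NvZ}, settling a conjecture
of Geelen, Gerards and Whittle \cite{GGW}, showed that an asymptotically
good minor-closed family over a finite field contains all codes over the
prime subfield. Their proof rests on a structure theorem announced in
\cite{GGW}, whose own proof they expected to run to hundreds of pages.
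Our purpose is to show that, for binary codes, neither the induction nor
the structure theorem is needed.

Section~\ref{prelim_section} contains the definitions, and the
observation that an almost-graphic family omits all long simplex codes.
Our proof, given in Section~\ref{minor_section}, uses only the fact that
some code is omitted. If $[I \ A]$ is a parity-check matrix of a good code
of dimension $k$, then the columns of $A$ are far apart, so $O(\log k)$
random rows distinguish them. A matrix with so many distinct columns and
so few rows contains every small matrix. Hence the code has every small
code as a minor.

Combining random sampling with the Sauer--Shelah lemma \cite{Sau,She} in
this way is Dudley's method for bounding packing numbers \cite{Dud}. The
idea of applying a packing bound to the columns of $A$ is due to Davies,
Hatzel, Knauer, McCarty and Ueckerdt \cite{DHKMU}, whose paper is the
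closest to ours in method. They use Haussler's packing lemma and a matroid
growth-rate theorem to bound the girth of cosimple matroids, representable
over a fixed finite field, that exclude a complete graph and its dual as
minors. That hypothesis rules out the family of graphic codes. Our
contribution is to notice that the Sauer--Shelah lemma itself produces an
arbitrary binary minor, so that no theorem about matroids is required.

Kashyap's argument also gives a logarithmic estimate of the minimum
distance, which we recover in Section~\ref{log_section}. That section is a
second complete proof of his theorem, and either proof can be read without
the other. Once repeated coordinates have been removed, a single step of
the decomposition already exhibits a light codeword. The removal imitates
the familiar treatment of degree-two vertices in graphs. Bounds of the same
order are known for graphs \cite{BS} and for regular matroids \cite{CCZ}.

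The consequence for LP decoding is drawn in Section~\ref{LP_section}, and
Section~\ref{conclusion} notes the limits of the method. An appendix
explains why the constant term in Kashyap's estimate has to be changed.

\section{Codes, Minors and Sums}\label{prelim_section}

All codes are binary and linear. An $[n,k,d]$ code has length $n$,
dimension $k \geq 1$ and minimum distance $d$; we also write $d(\cC)$ for
the minimum distance of $\cC$. A family is \emph{asymptotically good} if,
for some $\epsilon > 0$, it contains arbitrarily long $[n,k,d]$ codes with
$k \geq \epsilon n$ and $d \geq \epsilon n$.

To \emph{puncture} a code at a coordinate is to delete that coordinate. To
\emph{shorten} it is to keep only the words that vanish there, and then
puncture. A \emph{minor} is the result of any sequence of these
operations. We identify codes that differ by a permutation of coordinates,
and call a family \emph{minor-closed} if it contains all minors of its
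members. A code is \emph{2-connected} if it is not a direct sum of two
codes of positive length. It is \emph{projective} if the columns of a
generator matrix are distinct and nonzero. Equivalently, no coordinate
vanishes on all codewords, and no two coordinates agree on all codewords.

For a graph $\cG$, the code $\cC(\cG)$ consists of the edge sets that have
even degree at every vertex, a loop counting twice. It is nonzero iff
$\cG$ has a cycle, and its minimum distance is then the girth of $\cG$.
Such codes are called \emph{graphic}, and $\Gamma$ denotes their family.
In a loopless graph, a vertex of degree 1 gives a vanishing coordinate, and
a vertex of degree 2 gives two equal coordinates.

The direct sum, the 2-sum and the $\overline{3}$-sum of codes $\cC_1$ and
$\cC_2$ \cite[Section~4]{K} all have the form
\begin{equation}
\cC = \{(\x,\y):\ (\x,\z) \in \cC_1 \text{ and } (\z,\y) \in \cC_2
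\text{ for some } \z\}.
\label{sum_eq}
\end{equation}
In a direct sum, $\z$ is empty and both codes have positive length. In a
2-sum, $\z$ is one bit and both codes have length at least 3. In a
$\overline{3}$-sum, $\z$ consists of three bits, of even weight in every
word of $\cC_1$ and $\cC_2$, and both codes have length at least
7.\footnote{In \cite{K}, the words $(\0,111)$ and $(111,\0)$ are adjoined
to the two codes before (\ref{sum_eq}) is formed. The result is the same,
since a $\z$ of odd weight may be replaced by $\z+111$.} The definitions
impose further non-degeneracy conditions, which we do not use. What
matters is that, with $s = 0,1,2$ respectively, $\x$ and $\y$ have length
at least $2^s$, while $\z$ lies in a space of dimension $s$.

\begin{lemma}
If a sum $\cC$ of one of these three kinds is projective, then $\cC_1$ has
a nonzero word $(\x,\0)$, and $\cC_2$ has a nonzero word $(\0,\y)$. In
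particular, $\cC$ has two nonzero words with disjoint supports.
\label{sum_lemma}
\end{lemma}
\begin{proof}
The $\x$-coordinates are nonzero and pairwise different on $\cC$, and hence
on $\cC_1$. A generator matrix of $\cC_1$ therefore has at least $2^s$
distinct nonzero columns, so $\dim(\cC_1) > s$. Thus the map
$(\x,\z) \mapsto \z$ has nonzero kernel on $\cC_1$. The same reasoning
applies to $\cC_2$. Taking $\z = \0$ in (\ref{sum_eq}) gives the last
assertion.
\end{proof}

\begin{definition}
A minor-closed family $\mfC$ is \emph{almost-graphic} if it has a finite
sub-family $\mfD$ with the following property. Each 2-connected member of
$\mfC$ outside $\Gamma \cup \mfD$ is a 2-sum or a $\overline{3}$-sum of
codes $\cC_1$ and $\cC_2$ with $\cC_1 \in \Gamma \cup \mfD$.
\label{AG_def}
\end{definition}

Kashyap also requires that $\cC_1$ and $\cC_2$ be minors of their sum, and
that $\cC_2$ be 2-connected. Every family that is almost-graphic in his
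sense is therefore covered by our results.

\begin{example}
The generator matrix of the $[2^j-1,j,2^{j-1}]$ simplex code $\cS_j$ has
all nonzero vectors of length $j$ as its columns. This code is projective,
and each of its nonzero words occupies more than half of the coordinates.
By Lemma~\ref{sum_lemma}, it is 2-connected and is neither a 2-sum nor a
$\overline{3}$-sum. Nor is it graphic when $j \geq 4$. Indeed, its graph
would have $n = 2^j-1$ edges, no loops and no vertices of degree 1 or 2.
It would then have at most $2n/3$ non-isolated vertices, forcing
$j \geq n/3$. So an almost-graphic family contains only finitely many
simplex codes.
\label{simplex_example}
\end{example}

\section{Minor-Closed Families of Codes}\label{minor_section}

The result to be proved is the following.

\begin{theorem}[\cite{K}, Theorem~6.8]
No almost-graphic family of codes is asymptotically good.
\label{main_thm}
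\end{theorem}

We need a weak form of the Sauer--Shelah lemma, and include its standard
proof.

\begin{lemma}[\cite{Sau,She}]
Let $t \geq 1$. If $F \subset \{0,1\}^m$ and $|F| > (m+1)^{t-1}$, then there
are $t$ coordinates on which the words of $F$ display all $2^t$ patterns.
\label{SS_lemma}
\end{lemma}
\begin{proof}
This is clear if $t=1$, and vacuous if $m=0$. Otherwise, use induction on
$m$. Let $F'$ be the set of words obtained from $F$ by deleting the last
coordinate, and let $F''$ be the set of those obtained twice. Then
$|F'|+|F''| = |F| > m^{t-1}+m^{t-2}$. If $|F'| > m^{t-1}$, take $t$
coordinates that work for $F'$. If not, then $|F''| > m^{t-2}$; take $t-1$
coordinates that work for $F''$, together with the last one.
\end{proof}

\begin{theorem}
Let $\cM$ be a code of length $t \geq 1$. If an $[n,k,d]$ code $\cC$ with
$d \geq 3$ does not have $\cM$ as a minor, then
\begin{equation}
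k \leq \left(2 + \frac{2n \ln k}{d-2}\right)^{t-1}.
\label{minor_bnd}
\end{equation}
\label{minor_thm}
\end{theorem}
\begin{proof}
We may assume that $k \geq 2$. Take parity-check matrices $[I \ A]$ for
$\cC$ and $[I \ B]$ for $\cM$. Deleting a column of $A$ shortens $\cC$.
Deleting a row of $[I \ A]$, along with the corresponding column of $I$,
punctures $\cC$. So $B$ is not a submatrix of $A$, even after reordering
columns.

It follows that no $t$ rows of $A$ display all $2^t$ patterns. For if $B$
has $b$ columns, then it has $t-b$ rows, and placing $I_b$ beneath it
gives $b$ distinct columns of length $t$. All of these would occur in the
$t$ rows, and $B$ would be a submatrix of $A$.

Two of the $k$ columns of $A$ that differ in $w$ rows yield a codeword of
weight $w+2$. So any two differ in at least $d-2$ rows. Choose
$m = \lceil 2n \ln k/(d-2) \rceil$ rows of $A$ independently and uniformly
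at random. A given pair of columns agrees on all of them with probability
at most
$$
\left(1 - \frac{d-2}{n}\right)^m \leq \frac{1}{k^2}.
$$
There are fewer than $k^2$ pairs, so some set of at most $m$ rows keeps
all $k$ columns distinct. Lemma~\ref{SS_lemma} now gives
$k \leq (m+1)^{t-1}$, which implies (\ref{minor_bnd}).
\end{proof}

\begin{corollary}[binary case of \cite{NvZ}, Theorem~1.2]
A minor-closed family that omits some code is not asymptotically good.
\label{NvZ_cor}
\end{corollary}
\begin{proof}
Let $\cM$ be an omitted code. If $k,d \geq \epsilon n$ and $n \to \infty$,
then the left side of (\ref{minor_bnd}) grows linearly in $n$, while the
right side is $O((\ln n)^{t-1})$.
\end{proof}

An almost-graphic family omits a simplex code, by
Example~\ref{simplex_example}. This completes the proof of
Theorem~\ref{main_thm}.

\section{Minimum Distance of Almost-Graphic Codes}\label{log_section}

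We turn to the quantitative form of Theorem~\ref{main_thm}. Nothing from
Section~\ref{minor_section} is used here.

\begin{theorem}
Let $\mfC$ be almost-graphic, and suppose that the codes in $\mfD$ have
length at most $L$. Then every $[n,k,d]$ code in $\mfC$ satisfies
$$
d \leq \frac{n}{k}\, \max\{L,\ 2\log_2 n + 12\}.
$$
\label{log_thm}
\end{theorem}

The rate enters only through the next lemma, which holds for all codes.

\begin{lemma}
Every $[n,k,d]$ code has a nonzero projective minor $\cC'$ with
$d \leq (n/k)\, d(\cC')$.
\label{proj_lemma}
\end{lemma}
\begin{proof}
Keep the number $n/k$ fixed. As long as some nonzero column occurs more
than $n/k$ times in a generator matrix of the current code, shorten at all
of its occurrences. Each step lowers the dimension by exactly one and
removes more than $n/k$ coordinates. There are thus fewer than $k$ steps,
and the final code is nonzero. Puncture it so as to leave just one copy of
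each nonzero column, and call the result $\cC'$. A word of weight $w>0$ in
$\cC'$ comes from a nonzero word of weight at most $(n/k)w$ in the original
code.
\end{proof}

The second lemma is the usual Moore count, with a few exceptional vertices
allowed.

\begin{lemma}
Suppose that a graph has at most $n$ edges, contains a cycle, and has at
most six vertices of degree 1 or 2. Then its girth $g$ is at most
$2\log_2 n + 12$.
\label{girth_lemma}
\end{lemma}
\begin{proof}
Assume that $g > 12$, and let $\rho$ be the largest integer with
$2\rho < g$. Fix a vertex on a cycle, let $V_i$ be the set of vertices
within distance $i$ of it, and put $v_i = |V_i|$. The cycle shows that
$v_5 \geq 11$. For $i < \rho$, the edges meeting $V_i$ are just those of a
breadth-first tree on $V_{i+1}$, as any other would close a cycle of length
at most $2i+2 < g$. Of these $v_{i+1}-1$ edges, $v_i-1$ have both ends in
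$V_i$. Summing the degrees over $V_i$ gives
$$
(v_{i+1}-1) + (v_i-1) \geq 3v_i - 12,
\quad \text{that is,} \quad v_{i+1} - 10 \geq 2(v_i - 10).
$$
Hence $n \geq v_\rho - 1 \geq 2^{\rho-5}$, and
$g \leq 2\rho+2 \leq 2\log_2 n + 12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{log_thm}]
By Lemma~\ref{proj_lemma}, it suffices to show that a nonzero projective
code $\cC' \in \mfC$ of length at most $n$ has
$d(\cC') \leq \max\{L,\, 2\log_2 n + 12\}$. Passing to a direct summand, we
may assume that $\cC'$ is 2-connected. If $\cC' \in \Gamma \cup \mfD$, set
$\cC_1 = \cC'$, with $\z$ empty. Otherwise, take $\cC_1$ from
Definition~\ref{AG_def} and apply Lemma~\ref{sum_lemma}. In either case
$\cC_1$ has a nonzero word $(\x,\0)$, and every such word has weight at
least $d(\cC')$. If $\cC_1 \in \mfD$, then $d(\cC') \leq L$.

If $\cC_1 = \cC(\cG)$, let $\cH$ be obtained from $\cG$ by deleting the at
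most three edges that carry $\z$. Then $\cH$ has at most $n$ edges,
contains a cycle, and has girth at least $d(\cC')$. We are done if it has a
loop. If not, then since $\cC'$ is projective, every vertex of degree 1 or
2 in $\cH$ is an end of a deleted edge. There are at most six such
vertices, so Lemma~\ref{girth_lemma} applies.
\end{proof}

For comparison with \cite{K}, suppose that $k/n > r > 0$ and $n \geq 3$.
Since $2\log_2 n + 12 \leq 16 \ln n$ and $\ln(1+r/2) \leq r/2$,
Theorem~\ref{log_thm} gives
\begin{equation}
d \leq \max\left\{\frac{L}{r},\ \frac{8 \ln n}{\ln(1+r/2)}\right\}.
\label{K_bnd}
\end{equation}
This is the estimate of \cite[Lemma~C.2]{K}, except that $L/r$ replaces a
constant $d_{\max}(r,\mfD)$ defined there. With that constant the estimate
can fail, as we show in Appendix~\ref{constant_app}.

\section{Application: LP Decoding}\label{LP_section}

Let $P(\cC)$ be the convex hull of a length-$n$ code $\cC$ in
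${\mathbb R}^n$. For a set $H$ spanning $\cC^\perp$, the LP decoder of
\cite{FWK} optimizes over $Q(H) = \bigcap_{\h \in H} P(\h^\perp)$, where
$\h^\perp$ is the code defined by the single check $\h$. The integral
points of $Q(H)$ are the codewords, and its non-integral vertices are
called \emph{pseudocodewords}. Kashyap reached the next result by way of a
decomposition theorem for codes with $P(\cC) = Q(\cC^\perp)$. For us, one
excluded minor is enough.

\begin{corollary}[\cite{K}]
Suppose that each code $\cC$ in a family has a spanning set
$H \subset \cC^\perp$ for which $Q(H)$ has no pseudocodewords. Then the
family is not asymptotically good.
\end{corollary}
\begin{proof}
For such a code, $P(\cC) \subset Q(\cC^\perp) \subset Q(H) = P(\cC)$.
Barahona and Gr\"otschel \cite[Theorem~3.5]{BG} showed that a code with
$P(\cC) = Q(\cC^\perp)$ has no $\cS_3$ minor. Apply
Corollary~\ref{NvZ_cor} to the family of all codes with no $\cS_3$ minor.
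\end{proof}

\section{Concluding Remarks}\label{conclusion}

For codes of rate at least $r>0$ that exclude a fixed minor of length
$t \geq 2$, Theorem~\ref{minor_thm} gives $d = O(n^{1-1/(t-1)} \ln n)$. We
have proved a logarithmic bound only for almost-graphic families, and it
would be interesting to have an elementary argument that gives one for an
arbitrary excluded minor. We have also treated binary codes only. The
theorem of Nelson and van Zwam covers all finite fields, whereas our way of
finding a prescribed submatrix relies on there being just two symbols.

\appendix

\section{The Constant Term in the Logarithmic Bound}\label{constant_app}

This appendix is not needed for any of the proofs above. It concerns the
arXiv text of \cite{K}, which we have not compared with the journal
version. There, $d_{\max}(r,\mfD)$ is the largest minimum distance of a code
in $\mfC$ that lies in $\mfD$ or has length at most $N_r$, where $N_r$
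depends only on $r$. Thus $d_{\max}(r,\mfD) \leq \max\{L,N_r\}$.

For a large even $L$, let $\mfC$ be the minor-closed family of codes whose
generator matrices have at most $L$ distinct nonzero columns. Let $\mfD$
consist of the codes of length at most $L$. A 2-connected code in $\mfC$ of
length greater than $L$ has no vanishing coordinate, so it has two equal
ones. Puncturing one of these leaves a 2-connected code $\cC_2$, and the
original code is the 2-sum of the graphic code $\{000,111\}$ with $\cC_2$.
Both parts of a 2-sum are minors of it \cite[(2.6)]{Sey80}, so $\mfC$ is
almost-graphic in the sense of \cite{K}.

By the Gilbert--Varshamov bound, there is a code of length $L$, dimension
$L/2$ and minimum distance at least $L/10$. Repeating each coordinate 20
times gives a code in $\mfC$ of length $20L$, rate $1/40$ and minimum
distance at least $2L$. For $r = 1/50$ and $L$ large,
$$
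2L > \max\left\{L,\ N_r,\ \frac{8\ln(20L)}{\ln(1+r/2)}\right\}.
$$
So (\ref{K_bnd}) fails with $d_{\max}(r,\mfD)$ in place of $L/r$. The
induction in \cite{K} bounds $d$ by the minimum distance of $\cC_1$
shortened at the $\z$-coordinates, and this can be the zero code, as it is
for $\cC_1 = \{000,111\}$. Lemmas~\ref{proj_lemma} and \ref{sum_lemma}
remove that possibility.

\end{document}
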